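# Multi-way Clustering with Global Guarantees: Super-symmetric Non-negative Tensor Factorization under Bounded Overlap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the least-squares factorization of a complete $n$-way affinity array on $m$ points into $k$ non-negative clusters, ignoring entries with repeated indices. Suppose the factorization to be matched places each point in at most $t$ clusters, each of effective size above a constant that depends only on $n$. We show that if $n\ge\max(3,2t)$, its error can be matched in polynomial time for fixed $n$ and **any** $k$, up to a factor $n(2t)^{O(t)}$ and an inverse-polynomial additive term. The output has at most $k$ clusters and at most $t^2$ per point. No noise model, separation or conditioning is assumed.

The linear relation between degree and overlap is necessary: for $n=2$ and for every odd $n\ge3$, no finite factor is possible at overlap $3n+3$ unless P = NP. For fixed $n$ and $k$ we obtain the factor $1+\varepsilon$, with the same kind of additive term and no condition on overlap or size.

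## 1. INTRODUCTION

We address the question of when a probabilistic clustering can be computed from multi-wise affinities with a global guarantee. Shashua, Zass and Hazan [14] showed that, under conditional independence assumptions, the probabilities that $n$-tuples of points share a cluster form the array $\sum_r g_r^{\otimes n}$. The columns $g_1,\dots,g_k\ge0$ of the partition matrix $G$ hold the membership probabilities. Given a possibly normalized affinity array $K$, they proposed to minimize

$$f(G)=\sum_{i_1<\dots<i_n}\Big(K_{i_1,\dots,i_n}-\sum_{r=1}^k g_r(i_1)\cdots g_r(i_n)\Big)^2. \tag{1}$$

Their multiplicative update never increases $f$, but it has no guarantee relative to the global minimum. They also observed a tradeoff: a higher degree $n$ retains more information, at the price of a more complicated energy landscape.

We show that a higher degree can make the *computation* easier. The parameter to compare with $n$ is the *overlap* of $G$, meaning the largest number of non-zero entries in a row. A hard clustering has overlap one. In model fitting the overlap counts the models that can explain a single point, and it may stay small while $k$ grows.

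### 1.1 Previous Work on Provable Factorization

Worst-case guarantees for an arbitrary number of clusters are known for disjoint clusters. Charikar and Hu [6] give a constant factor for orthogonal non-negative matrix factorization. Li, Puleo and Milenkovic [12] give the factor $2n$ for hypergraph correlation clustering, which for binary $K$ is (1) with disjoint 0/1 columns.

Guarantees for many overlapping clusters use further assumptions. Examples are density and gap conditions [3], a generative model with well-conditioned parameters [1], or a random sparse partition matrix [7].

For fixed $k$, Song, Woodruff and Zhong [15] obtain relative error $1+\varepsilon$ for tensors with unconstrained factors. For non-negative matrices, Arora et al. [2] obtain an error that scales as the square root of the optimal relative error. Giotis and Guruswami [10] give an approximation scheme for pairwise correlation clustering. Exact symmetric non-negative approximation of matrices is strongly NP-hard already at rank two [16].

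Finally, $2k-1$ observations per group identify a mixture of $k$ distributions [13, 17], and robust uniqueness is known under quantitative Kruskal conditions [5]. Our bound $n\ge2t$ has the same origin, with the overlap in place of the number of components.

### 1.2 Contribution of this Work

Our main result, Theorem 2, is a constant-factor approximation of (1) for any $k$. It competes with all factorizations of overlap $t\le n/2$ whose clusters are large enough, and its output has overlap at most $t^2$. The clusters may be arbitrarily close to one another, linearly dependent, and of very different magnitudes. To our knowledge, no such guarantee was known for any $t\ge2$.

The algorithm factors the slice of $K$ through each point and glues the local answers together by a vote. The local step uses Theorem 1, an approximation scheme for fixed $k$ that can also enforce stochastic or hard assignments. Theorem 3 shows that the degree must grow linearly with the overlap. In particular, pairwise affinities admit no such guarantee at overlap 9.

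The algorithms read the whole array, and their exponents and constants are large. They determine what is possible in polynomial time and are not practical substitutes for the update rule of [14].

## 2. OVERLAPPING CLUSTERS AND N-WAY AFFINITY ARRAYS

An *array of degree $n$* is a real function on the $n$-subsets of $[m]$. Its Euclidean norm $\|\cdot\|$ is the order-restricted norm of [14].

For a vector $g$, write $|g|$ for its length, $\hat g=g/|g|$ for its direction, and $g(I)=\prod_{v\in I}g(v)$. The array $I\mapsto g(I)$ is denoted $g^{\otimes n}$. We put $[G]=\sum_r g_r^{\otimes n}$, so that $f(G)=\|K-[G]\|^2$. Zero columns are allowed. Products of vectors are entrywise and $e_j$ is the $j$th elementary symmetric polynomial, so $\langle g^{\otimes n},h^{\otimes n}\rangle=e_n(gh)$.

The *slice* of $K$ at $v$ is the array $K_v(T)=K(T\cup\{v\})$ of degree $n-1$ on $[m]\setminus\{v\}$. Note that $\sum_v\|K_v\|^2=n\|K\|^2$. We often use that non-negative arrays satisfy $\sum_i\|A_i\|^2\le\|\sum_iA_i\|^2$.

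The *size* of a non-zero $g\ge0$ is $|g|^2/\max_vg(v)^2$. For an indicator vector this is the number of points in the cluster. If the size is at least $n^2$, then

$$\tfrac12|g|^{2n}\le n!\,\|g^{\otimes n}\|^2\le|g|^{2n},\qquad \|(g^{\otimes n})_v\|^2\ge\tfrac n2\,\hat g(v)^2\,\|g^{\otimes n}\|^2. \tag{2}$$

Indeed, $n$ independent draws from the distribution $\hat g^2$ are distinct with probability at least $1/2$. With the same probability bound, $n-1$ draws are distinct and avoid $v$.

Nearly parallel clusters cannot be told apart stably. The next proposition shows that separated *groups* of clusters can be, however degenerate each group is.

**PROPOSITION 1.** *Let $0<\rho\le1$ and $N\ge\max(1,s-1)$. Take $s$ non-negative vectors of size at least $\lambda=512N^2s^2/\rho^4$, divided into two families with $|\hat x-\hat y|\ge\rho$ whenever $x,y$ are in different families. Let $A$ and $B$ be real linear combinations of the $N$th powers of the first and second family. Then*

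$$\|A\|^2\le2(6/\rho)^{2(s-1)}\|A+B\|^2 .$$

**Proof:** First consider $s$ ordinary rank-one tensors $x^1\otimes\dots\otimes x^N$ in two families, with $N\ge s-1$. Suppose that in every mode, factors from different families form an angle of sine at least $\sigma$. We claim that $\|A\|\le(3/\sigma)^{s-1}\|A+B\|$.

This is trivial if a family is empty. Otherwise take first-mode factors $x^1,y^1$ from different families. There is a rank-one matrix $P$ of norm at most $1/\sigma$ with $Px^1=0$ and $Py^1=y^1$. Applying $P$ in the first mode removes one tensor, and applying $I-P$ removes another. Induction on $s$, applied to each first-mode slice, gives

$$\|A\|\le\|PA\|+\|(I-P)A\|\le(3/\sigma)^{s-2}\big(\|P\|+\|I-P\|\big)\|A+B\|.$$

The claim follows since $\|P\|+\|I-P\|\le3/\sigma$.

Now color the points independently and uniformly with $N$ colors. On the *rainbow* sets, those with one point of each color, $x^{\otimes N}$ is the tensor product of the restrictions of $x$ to the color classes. Let $\eta=\rho^2/8$. Call a coloring *good* if, for every class $U$ and all of our vectors $x,y$, possibly equal,

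$$\Big|N\sum_{v\in U}\hat x(v)\hat y(v)-\langle\hat x,\hat y\rangle\Big|\le\eta .$$

In a good coloring, restrictions from different families have cosine between $0$ and $(1-3\eta)/(1-\eta)\le1-\rho^2/4$. So the claim applies with $\sigma=\rho/2$.

Fix an $N$-set and condition on any rainbow coloring of it. The expression inside the absolute value then has mean of magnitude at most $N/\lambda\le\eta/2$ and variance at most $N/\lambda$. By Chebyshev's inequality and a union bound, the coloring is bad with probability at most $4N^2s^2/(\lambda\eta^2)\le1/2$. With $\pi=N!/N^N$ we conclude that

$$\tfrac\pi2\|A\|^2\le\mathbb E\big[\mathbf 1_{\rm good}\|A_{\rm rainbow}\|^2\big]\le(6/\rho)^{2(s-1)}\,\pi\|A+B\|^2.\qquad\square$$

The second proposition uses non-negativity. It says that the columns of one approximate factorization nearly span those of any other, apart from a few coordinates. Let $\mathbf 1_v$ denote the $v$th coordinate vector.

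**PROPOSITION 2.** *Let $n\ge2$, and let $G,G_0\ge0$ have $k$ columns each. There is a set $H$ of at most $2kn$ points with the following property. If a subspace $V$ contains the columns of $G_0$ and the vectors $\mathbf 1_v$ for $v\in H$, then every column $g$ of $G$ satisfies*

$$\operatorname{dist}(g,V)^4\,e_{n-2}(g^2)\le4n^4k^2\,\|[G]-[G_0]\|^2 .$$

**Proof:** Among the rows of the $m\times2k$ matrix $(G\ G_0)$, choose a basis $H_1$ of maximal volume (a barycentric spanner [4]). Choose $H_2$ in the same way among the remaining rows, and continue to $H_n$. Put $H=\bigcup_iH_i$. By Cramer's rule, for each $i$, every row outside $H$ is a combination of the rows in $H_i$ with coefficients in $[-1,1]$.

Let $\Delta=[G]-[G_0]$, and let $h_r$ be the columns of $G_0$. For an $(n-2)$-set $J$ define

$$X=\sum_rg_r(J)\,g_rg_r^\top-\sum_rh_r(J)\,h_rh_r^\top,\qquad D_J=\sum_{I\supset J}\Delta(I)^2 .$$

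For distinct $u,v\notin J$ we have $X_{uv}=\Delta(J\cup\{u,v\})$. Two of the bases, say $H'$ and $H''$, avoid $J$. Since $X_{uv}$ is bilinear in rows $u$ and $v$, all $u,v\notin H$ satisfy

$$X_{uv}^2\le2k\sum_{u'\in H'}X_{u'v}^2,\qquad X_{uv}^2\le4k^2\sum_{u'\in H',\,v'\in H''}X_{u'v'}^2 .$$

Use the first bound when $v\notin J$ and $u\in J\cup\{v\}$, and symmetrically. Use the second when $u,v\in J$. This gives

$$\sum_{u,v\notin H}X_{uv}^2\le(2+4nk+4n^2k^2)D_J\le8n^2k^2D_J .$$

Let $d$ be the component of $g$ orthogonal to $V$. It vanishes on $H$, so

$$g(J)|d|^4\le\sum_rg_r(J)\langle g_r,d\rangle^2=d^\top Xd\le\sqrt{8n^2k^2D_J}\;|d|^2 .$$

Hence $g(J)^2|d|^4\le8n^2k^2D_J$. Sum over $J$ and use $\sum_JD_J=\binom n2\|\Delta\|^2$. □

## 3. THE APPROXIMATION ALGORITHMS

Both algorithms are deterministic. Running times omit a polynomial factor in the bit length of the input.

### 3.1 A Fixed Number of Clusters

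**THEOREM 1.** *Let $n\ge2$ and $0<\varepsilon,\delta<1/2$, and let $K$ have entries in $[-1,1]$. Let $\mathcal C$ be one of the following classes of non-negative $m\times k$ matrices:*

- *all of them;*
- *those of overlap at most one;*
- *those whose rows sum to one;*
- *the 0/1 matrices whose rows sum to one.*

*In time $(m/\delta)^{\mathrm{poly}(n,k,1/\varepsilon)}$ one can find $G\in\mathcal C$ with*

$$f(G)\le(1+\varepsilon)\inf_{\mathcal C}f+\delta .$$

*Moreover, given $\lambda\ge n^2$, one can find $G\ge0$ whose non-zero columns have size at least $\lambda$, and which satisfies this bound against all non-negative matrices whose non-zero columns have size at least $2\lambda$.*

**Proof:** See Appendix A. □

The idea is that a solution of error $c$ identifies, through Proposition 2, a subspace of bounded dimension close to the optimal columns. Linearizing around that subspace changes the objective by at most $\varepsilon c$, and dynamic programming solves the linearized problem. Repeating the step shrinks the excess error geometrically.

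### 3.2 An Arbitrary Number of Clusters

For $t\ge1$ we fix the constants

$$\rho=\frac1{2400\,t^3},\qquad a=3t\rho,\qquad\lambda=\frac{2048\,n^2t^2}{\rho^4},\qquad\Lambda=2\lambda+1 .$$

**THEOREM 2.** *Let $n\ge\max(3,2t)$ and $0<\delta<1/2$, and let $K$ have entries in $[-1,1]$. Given any $k$, in time $(m/\delta)^{\mathrm{poly}(n)}$ one can find $G\ge0$ with at most $k$ columns and overlap at most $t^2$ such that*

$$f(G)\le n\,(2t)^{O(t)}f(G^*)+\delta$$

*for every $G^*\ge0$ that has at most $k$ columns, overlap at most $t$, and non-zero columns of size at least $\Lambda$.*

**Proof:** Fix $G^*$, discard its zero columns, and put $K^*=[G^*]$. We call Theorem 1 with ratio at most 2 and an additive error $\delta'$ chosen at the end. Let $E=f(G^*)+mt\delta'$. The symbol $\lesssim$ hides a factor $(2t)^{O(t)}$. The matrix $G^*$ appears only in the analysis.

**Local factorization.** Let $g^{(v)}$ be $g$ with coordinate $v$ set to zero. The slice

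$$K^*_v=\sum_rg^*_r(v)\,\big(g_r^{*(v)}\big)^{\otimes(n-1)}$$

has at most $t$ non-zero terms, and their vectors have size at least $2\lambda$. Apply the last part of Theorem 1 to each $K_v$ with $t$ columns, and let $F_v$ be the resulting array. Then

$$\sum_v\|F_v-K_v^*\|^2\le6nE. \tag{3}$$

Call the directions of the non-zero fitted columns the *local clusters* of $v$. We regard them as unit vectors in $\mathbb R^m$.

For each $v$, form a graph whose vertices are its local clusters and the directions of $g^{(v)}$, for the columns $g$ of $G^*$ with $g(v)>0$. Join two vertices if their distance is less than $\rho$. The graph has at most $2t$ vertices, and its components have two properties.

- **(a)** The terms of $F_v-K_v^*$ belonging to one component sum to an array of squared norm $\lesssim\|F_v-K^*_v\|^2$. This is Proposition 1, since $n-1\ge2t-1$.
- **(b)** If a component contains the vertex of a column $g$, then its local clusters, and the directions $\hat h$ of its other columns $h$, are within $a$ of $\hat g$. Indeed, deleting a coordinate moves a column's direction by at most $\sqrt{2/\Lambda}\le\rho$, and $(2t+1)\rho\le a$.

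**Voting.** A point $v$ *votes* for a unit vector $x$ at radius $b$ if some local cluster of $v$ is within $b$ of $x$. Let $\operatorname{vote}_b(x)$ be the sum of $x(v)^2$ over these points. Call a column $g$ of $G^*$ *visible* if $\operatorname{vote}_a(\hat g)\ge1/2$.

Suppose $g(v)>0$ and $v$ does not vote for $\hat g$ at radius $a$. By (b), the component of $g$ contains no local cluster. All its terms therefore have the same sign, and (a) gives

$$\|(g^{\otimes n})_v\|^2\lesssim\|F_v-K_v^*\|^2.$$

If $g$ is invisible, summing over these $v$ and using (2) gives

$$n\|g^{\otimes n}\|^2\lesssim\sum_{v:\,g(v)>0}\|F_v-K^*_v\|^2 .$$

Let $K^\circ$ be the sum of $g^{\otimes n}$ over the visible columns. Each point, and hence each entry, involves at most $t$ columns. So (3) implies

$$\|K^*-K^\circ\|^2\lesssim E,\qquad\sum_v\|F_v-K_v^\circ\|^2\lesssim nE. \tag{4}$$

**Cells.** Call a local cluster $x$ *popular* if $\operatorname{vote}_{2a}(x)\ge1/4$. Choose a maximal set of popular local clusters at mutual distances greater than $4a$, and call them *centers*.

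Every visible direction $\hat g$ is within $a$ of some local cluster $x$. The voters of $\hat g$ at radius $a$ vote for $x$ at radius $2a$, and on them $x$ has length at least $1/\sqrt2-a\ge1/2$. So $x$ is popular, and $\hat g$ is within $5a$ of a center.

At most $16t$ centers lie within $1/4$ of any unit vector $u$. To see this, note that $u$ has length at least $1/4$ on the voters of each such center, while each point votes for at most $t$ centers at radius $2a$.

Join two centers if their distance is at most $12a$. A connected set of $16t+1$ centers would lie within $192ta<1/(4t)$ of one of them, which is impossible. So each connected component has at most $16t$ centers. Define its *cell* to be the set of unit vectors within $6a$ of one of its centers. Then:

- The cells are disjoint, and each has diameter at most $192ta<1/(4t)$.
- Every visible direction lies in a cell, together with all unit vectors within $a$ of it.
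- A cell contains the directions of at most $t$ columns of $G^*$.

For the last statement, take $u$ in the cell. It has squared length at least $1-1/(16t^2)$ on the support of each such column. These squared lengths sum to at most $t$, so there cannot be $t+1$ of them.

**Splitting the array.** Let $K^j$ be the part of $K^\circ$ whose directions lie in cell $j$, so that $K^\circ=\sum_jK^j$. Let $F^j_v$ be the part of $F_v$ whose local clusters lie in cell $j$. We claim that

$$\sum_j\|F_v^j-K_v^j\|^2\lesssim\|F_v-K_v^\circ\|^2. \tag{5}$$

Form the graph of $v$ again, using only the visible columns. Properties (a) and (b) hold with $K^\circ$ in place of $K^*$. By (b), a component containing a visible column contributes its whole signed sum to a single cell. Any other component consists of local clusters only. It may be divided among cells, but the pieces are non-negative, so their squared norms sum to at most that of the whole. There are at most $2t$ components, so (5) follows from (a) and the triangle inequality.

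Define the computable arrays

$$F^j(I)=\frac1n\sum_{v\in I}F_v^j(I\setminus\{v\}).$$

By convexity, (4) and (5),

$$\sum_j\|F^j-K^j\|^2\le\frac1n\sum_v\sum_j\|F_v^j-K^j_v\|^2\lesssim E. \tag{6}$$

**Factoring the cells.** There are at most $mt$ cells. For each cell $j$ and each $s\in\{0,\dots,t\}$, apply Theorem 1 to $F^j$ with $s$ non-negative columns. The entries of $F^j$ are $O(m^{n/2})$, since the zero matrix competes in each local fit, so rescaling them to $[0,1]$ preserves the time bound.

By dynamic programming, choose numbers $s_j$ with $\sum_js_j\le k$ that minimize the total fitting error. Let $Y^j$ be the chosen arrays. The numbers of visible columns in the cells are a feasible choice, so (6) gives

$$\sum_j\|Y^j-K^j\|^2\lesssim E. \tag{7}$$

**Trimming.** Each point $v$ keeps its weights in the $t$ cells with the largest $\|Y^j_v\|$, or in all cells if there are fewer than $t$. Its other weights are set to zero. Let $Z^j$ be the trimmed arrays and $G$ the matrix of all trimmed columns. It has at most $k$ columns and overlap at most $t^2$. Also

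$$\|Z^j-K^j\|^2\le\|Y^j-K^j\|^2+\sum_{v\text{ drops }j}\|K_v^j\|^2 .$$

For a given $v$, at most $t$ cells have $K_v^j\ne0$. Those among them that $v$ drops can therefore be matched to distinct kept cells $j'$ with $K_v^{j'}=0$. For each matched pair,

$$\|K^j_v\|\le\|Y^j_v-K^j_v\|+\|Y_v^{j}\|\le\|Y^j_v-K^j_v\|+\|Y_v^{j'}-K_v^{j'}\| .$$

Squaring and summing gives

$$\sum_j\|Z^j-K^j\|^2\le(1+2n)\sum_j\|Y^j-K^j\|^2.$$

At any entry, at most $2t$ of the arrays $Z^j-K^j$ are non-zero. Hence $\|[G]-K^\circ\|^2\lesssim nE$ by (7), and then $f(G)\lesssim nE$ by (4). Taking $\delta'=\delta/(mn(2t)^{O(t)})$ completes the proof. □

### 3.3 Summary: the Overlapping Clustering Algorithm

1. **Factor slices:** fit $t$ clusters to each $K_v$, using Theorem 1.
2. **Vote:** find the popular local clusters, choose centers and form cells.
3. **Split:** assemble the array $F^j$ of each cell.
4. **Factor cells:** fit at most $t$ clusters per cell and at most $k$ in total.
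5. **Trim:** keep each point in its $t$ strongest cells.

Theorem 1 is called $O(mt^2)$ times, always with at most $t$ columns. This is why $k$ does not enter the exponent.

## 4. REPEATED INDICES AND HARDNESS

We next relate (1) to the full Frobenius norm $\|\cdot\|_F$, which includes repeated indices. Inside this norm, $[G]$ denotes the full tensor.

Let $K$ be a full super-symmetric tensor with entries in $[-1,1]$. Replace every point by $L$ copies, and give each $n$-set of copies the entry of its originals. Call the resulting array $K^L$, and put $f_L(G)=n!\,L^{-n}\|K^L-[G]\|^2$.

**PROPOSITION 3.** *Copying the rows of $G\ge0$ gives a matrix $G^L$ with the same overlap, non-zero columns of size at least $L$, and $f_L(G^L)\le\|K-[G]\|_F^2$. Conversely, fix $n$ and let $L$ exceed a suitable polynomial in $m,k,1/\delta$. From any $G\ge0$ with $k$ columns on the copies, one can compute $\bar G\ge0$ with $k$ columns and $\|K-[\bar G]\|_F^2\le f_L(G)+\delta$.*

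**Proof:** The first part holds because ordered tuples of distinct copies form a subset of all tuples.

For the converse, we may assume $f_L(G)\le m^n$, since otherwise $\bar G=0$ works. By non-negativity, every column then has $n!\|g^{\otimes n}\|^2\le4(mL)^n$.

Take a small $\zeta>0$. Delete the copies carrying the $q=\lfloor\zeta L/k\rfloor$ largest entries of each column. Any remaining entry $b$ satisfies $(q-n)^nb^{2n}\le4(mL)^n$. So for large $L$ it is at most $b_0=\sqrt{4mk/\zeta}$. Delete further copies until every point retains the same number $L'\ge(1-\zeta)L$.

Let $\bar G$ average the rows of the retained copies. An entry of $[\bar G]$ is an expectation over independently drawn copies, which collide with probability at most $n^2/L'$. Jensen's inequality gives

$$\|K-[\bar G]\|_F^2\le(1-\zeta)^{-n}f_L(G)+m^nn^2(1+kb_0^n)^2/L' .$$

Choose first $\zeta$ and then $L$ to make the excess at most $\delta$. □

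Taking $L\ge\Lambda$ transfers Theorem 2 to the full Frobenius norm, with the same ratio and number of columns and **no size condition**. The bound on the overlap of the output is lost in this transfer. Theorem 1 transfers in the same way for the class of all non-negative matrices.

**THEOREM 3.** *Fix $n=2$ or an odd $n\ge3$, and fix any $\Lambda$. Given $k$ and an array of degree $n$ with rational entries in $[0,1]$, it is NP-hard to distinguish the following cases:*

1. *$f(G)=0$ for some $G\ge0$ with $k$ columns, overlap at most $3n+3$, and column sizes at least $\Lambda$.*
2. *$f(G)\ge1$ for every $G\ge0$ with $k$ columns.*

**Proof:** See Appendix B. □

For these degrees, no finite ratio is possible at overlap $3n+3$ unless P = NP, even if the output may have any overlap. Overlaps between $n/2$ and $3n+3$, and hardness for even $n\ge4$, are not settled here.

## APPENDIX

## A. PROOF OF APPROXIMATION: A FIXED NUMBER OF CLUSTERS

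Call a quantity *moderate* if it is at most $(m/\delta)^{\mathrm{poly}(n,k,1/\varepsilon)}$.

**Discretization.** We first restrict the entries of $G$ to moderate multiples of a step $\xi$, where $1/\xi$ is a moderate integer, at an additive cost of $\delta$. Stochastic rows can be rounded while keeping their sums, and 0/1 rows need no rounding.

In the other classes we may assume $f(G)\le f(0)$. Then each column has $\|g^{\otimes n}\|\le B=2m^{n/2}$. Let $\zeta>0$ be small, with $1/\zeta$ moderate. Sort a column so that $g(1)\ge g(2)\ge\cdots$, and replace it by zero if $g(n)=0$.

Suppose $g(j)/g(j+1)>B/\zeta$ for some $j<n$. Multiply the first $j$ weights by $\mu^{-(n-j)}$ and the rest by $\mu^j$, with $\mu$ chosen to make this ratio $B/\zeta$. Entries of $g^{\otimes n}$ containing all of $1,\dots,j$ are unchanged. Every other entry is at most $\zeta$ both before and after. After at most $n-1$ such steps we have $g(1)\le(B/\zeta)^nB^{1/n}$. All weights are now moderate and can be rounded down to a fine grid. Supports do not grow.

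In the version with sizes, (2) already makes the weights moderate, so we omit this rescaling. Discard columns whose largest weight is below $\zeta$. With $\xi\ll\zeta/m$, rounding leaves every other column at least half its size.

Let $\mathcal G$ be the class of admissible grid matrices, with size bound $\lambda$ where applicable. Let $G^*$ minimize $f$ over $\mathcal G$. It suffices to show that from any $G_0\in\mathcal G$, with $c=f(G_0)$, we can find in moderate time $G'\in\mathcal G$ with

$$f(G')\le f(G^*)+\varepsilon c+\delta. \tag{8}$$

Indeed, the initial error is moderate. Logarithmically many repetitions then give error at most $(f(G^*)+\delta)/(1-\varepsilon)+\delta$, and we rescale $\varepsilon$ and $\delta$.

**The subspace.** Let $h_s$ be the columns of $G_0$. Put $R=K-[G_0]$ and $P(x)=\langle R,x^{\otimes n}\rangle$. Then

$$f(G)=\|K\|^2-2\sum_rP(g_r)-2\sum_{r,s}e_n(g_rh_s)+\sum_{r,s}e_n(g_rg_s). \tag{9}$$

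Let $M$ be the matrix indexed by $(n-1)$-sets $T$ and points $v$, with entry $R(T\cup\{v\})$ if $v\notin T$ and zero otherwise. Its squared Frobenius norm is $nc$.

Let $H$ consist of the set given by Proposition 2 for $G^*,G_0$, together with the $n+n^2$ largest coordinates of each column of $G^*$ (all points, if there are fewer). We try every set of at most $k(3n+n^2)$ points, so we may assume $H$ is known.

Let $V$ be spanned by the $h_s$, the $\mathbf 1_v$ for $v\in H$, and the top $q=\lceil12n^3k^2/\varepsilon\rceil^2$ right singular vectors of $M$. The use of a top singular subspace follows additive schemes such as [8]. For $d\perp V$ we have $|Md|^2\le nc|d|^2/q$. Only this inequality is used, so approximate singular vectors suffice after doubling $q$.

**Linearization.** Let $\varphi_j(x)$ be the coefficient of $z^j$ in

$$\prod_{v\in H}\big(1+x(v)^2z\big)\cdot\exp\Big(z\sum_{v\notin H}x(v)^2\Big).$$

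Clearly $e_j(x^2)\le\varphi_j(x)$. Write $x=w+d$ with $w\in V$ and $d\perp V$, and let $u=w+\tau d$ for $0\le\tau\le1$. Then $u=x$ on $H$ and $|u|\le|x|$, so $\varphi_j(u)\le\varphi_j(x)$. By Cauchy–Schwarz,

$$\Big|\frac{d^2}{d\tau^2}P(u)\Big|=\Big|\sum_T(Md)(T)\sum_{v\in T}d(v)\,u(T\setminus\{v\})\Big|\le|Md|\,|d|\sqrt{n\,e_{n-2}(u^2)} .$$

Taylor's theorem now gives

$$|P(x)-P(w)-\langle\nabla P(w),d\rangle|\le\operatorname{err}(x):=\frac n2\sqrt{\frac{c\,\varphi_{n-2}(x)}q}\;|d|^2 .$$

Define $\Psi(G)$ by replacing each $P(x)$ in (9) with $P(w)+\langle\nabla P(w),d\rangle-\operatorname{err}(x)$. For every $G$,

$$f(G)\le\Psi(G)\le f(G)+4\sum_r\operatorname{err}(g_r). \tag{10}$$

**The error at the optimum.** We claim that $\varphi_j(g)\le2e_j(g^2)$ for every column $g$ of $G^*$ and every $j\le n$. This is clear if $j<2$ or $H=[m]$. Otherwise let $b$ be the $(n+n^2)$th largest entry of $g^2$, and let $\sigma=\sum_{v\notin H}g(v)^2$.

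The coefficient $\varphi_j$ is a weighted sum over multisets of $j$ points in which no point of $H$ repeats. Multisets without repetition contribute $e_j(g^2)$. Those with a repetition contribute at most $\frac12\sigma b\,\varphi_{j-2}$. Counting the ways to add one point gives $i\varphi_i\ge(\sigma+n^2b)\varphi_{i-1}$ for $i\le n$. Hence

$$\varphi_j\ge(\sigma+n^2b)^2\varphi_{j-2}/n^2\ge4\sigma b\,\varphi_{j-2}.$$

Repetitions therefore contribute at most $\varphi_j/8$, which proves the claim.

Since $f(G^*)\le c$, we have $\|[G^*]-[G_0]\|\le2\sqrt c$. The claim and Proposition 2 give $\operatorname{err}(g)\le3n^3kc/\sqrt q$. By (10),

$$\Psi(G^*)\le f(G^*)+\varepsilon c. \tag{11}$$

**Dynamic programming.** Let $w_r$ be the projection of $g_r$ on $V$. By Newton's identities, and because $g_r=w_r$ on $H$, the value $\Psi(G)$ depends only on:

- **(i)** the coordinates of the $w_r$ in an orthonormal basis of $V$;
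- **(ii)** the power sums $\sum_v(g_r(v)g_s(v))^i$ and $\sum_v(g_r(v)h_s(v))^i$, for $i\le n$;
- **(iii)** the numbers $\langle\nabla P(w_r),g_r\rangle$.

It is built from polynomials of degree $O(n)$ with moderate coefficients and one square root per column, on a moderate domain. Changing these arguments by $\eta\le1$ therefore changes $\Psi$ by at most a moderate multiple of $\sqrt\eta$.

Enumerate $\tilde w_1,\dots,\tilde w_k$ from a $\xi'$-net of a moderate ball in $V$, and replace (iii) by $\langle\nabla P(\tilde w_r),g_r\rangle$. All the statistics are now sums over the rows of $G$. Round the summands of (i) and (iii) to multiples of $\xi'$. The sums in (ii) already lie on a grid.

Process the rows in order, trying every admissible grid row. A *state* consists of the partial sums and the maximum of each column. Keep one partial matrix for each reachable state. There are $\mathrm{poly}(n,k,1/\varepsilon)$ statistics, so the number of states is moderate.

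Consider the run in which each $\tilde w_r$ is within $\xi'$ of the projection of $g_r^*$. Let $G'$ be the matrix kept for the final state of $G^*$. It has the same column lengths and maxima as $G^*$, so $G'\in\mathcal G$. Its true statistics (i)–(iii) differ from those of $G^*$ by at most a moderate multiple of $\xi'$. For a suitable moderate $1/\xi'$, (10) and (11) give

$$f(G')\le\Psi(G')\le\Psi(G^*)+\delta\le f(G^*)+\varepsilon c+\delta .$$

Returning the best admissible matrix over all runs proves (8). □

## B. PROOF OF HARDNESS: LARGE OVERLAP

We reduce from exact cover by 3-sets, which is NP-complete when every element lies in at most three sets [9, problem SP2].

We may also assume that two sets share at most one element. To arrange this, replace each set $\{p_1,p_2,p_3\}$ by five sets on six new elements: $\{a_1,a_2,a_3\}$, $\{b_1,b_2,b_3\}$, and $\{p_i,a_i,b_i\}$ for $i=1,2,3$. An exact cover must use either the first two or the last three.

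It suffices to build a full tensor $K$ with bounded non-negative rational entries, and a number $k$, with two properties:

- An exact cover gives an exact factorization with $k$ columns and overlap at most $3n+3$.
- Any $k$ non-negative columns with sufficiently small inverse-polynomial error give an exact cover.

We then rescale $K$ and apply Proposition 3. Since $f=L^nf_L/n!$, a polynomially large $L$ gives both the required sizes and the gap of 1. Below, whenever the error is at most 1, the diagonal of $K$ bounds all entries of $G$ by a constant $B$.

**The case $n=2$.** We use a construction in the manner of Holyer [11]. Take a triangular grid on a sufficiently large fixed torus, whose faces point up or down. Delete the edges of three distant up-faces. Each deletion leaves a hole bounded by an induced 6-cycle, whose edges lie on up-faces.

Use one copy of this graph for each set, with one hole for each of its elements. Identify the 6-cycles belonging to the same element. The resulting graph has degree at most 18 and no 4-clique, and its triangles are exactly the remaining faces.

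Every edge not on a 6-cycle lies in one up-face and one down-face. So a partition of the edges into triangles uses, in each copy, either all up-faces or all down-faces. Only the first choice covers the three 6-cycles. Triangle partitions therefore correspond to exact covers.

Let $K$ be the adjacency matrix with half the degrees on the diagonal. Let $k$ be one third of the number of edges, rounded down. A triangle partition gives an exact factorization of overlap at most 9.

Conversely, let $\zeta=1/(2kB)$ and suppose $\|K-[G]\|_F<\min(\zeta^2,1/2)$. Every edge receives at least $1/(2k)$ from some column, which is then at least $\zeta$ at both ends. The points where a column is at least $\zeta$ form a clique. Thus $k$ cliques cover all edges, and they must form a triangle partition.

**The case $n=2s+1\ge3$.** For $0=\theta_0<\theta_1<\dots<\theta_n$, the divided difference formula gives

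$$y^{\otimes n}=\sum_{i=0}^n\frac{(x+\theta_iy)^{\otimes n}}{\prod_{j\ne i}(\theta_i-\theta_j)} .$$

The terms with even $i$ have negative coefficients. Given a rational $\alpha>0$, choose rational nodes with $\theta_1\cdots\theta_n=1/\alpha$. Then

$$\alpha x^{\otimes n}+y^{\otimes n}+A=A', \tag{12}$$

where $A$ and $A'$ are positive combinations of $s$ and $s+1$ powers $(x+\theta_iy)^{\otimes n}$, at disjoint sets of positive nodes.

For a set $S=\{p,q,r\}$, apply (12) to $\mathbf 1_p,\mathbf 1_q$ with $\alpha=1$, obtaining $A_1$ and $A_1'$. Choose a term $\alpha u^{\otimes n}$ of $A_1'$, where $u=\mathbf 1_p+\theta\mathbf 1_q$. Apply (12) to $u,\mathbf 1_r$ with this $\alpha$, obtaining $A_2$ and $A_2'$. Then $\Gamma_S=A_1+A_2$ is a sum of $2s$ powers, while

$$\Gamma_S+\mathbf 1_p^{\otimes n}+\mathbf 1_q^{\otimes n}+\mathbf 1_r^{\otimes n}=(A_1'-\alpha u^{\otimes n})+A_2'$$

is a sum of $2s+1$. One extra column thus absorbs all three elements. For an instance with $m$ elements and $\ell$ sets, put

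$$K=\sum_S\Gamma_S+\sum_p\mathbf 1_p^{\otimes n},\qquad k=2s\ell+m/3 .$$

An exact cover gives a factorization with $k$ columns and overlap at most $3n$.

For the converse, call an entry *mixed* if its indices are not all equal. We claim that if at most $2s$ non-negative vectors on $S$ reproduce the mixed entries of $\Gamma_S$, then there are exactly $2s$ and they also reproduce its diagonal. We use the Vandermonde fact that a signed measure on $(0,\infty)$ with at most $2s$ atoms is zero if its moments of orders $1,\dots,2s$ vanish.

The mixed entries determine

$$\sum_gg(r)\,\big(g(q)-\theta g(p)\big)^2\big(g(p)+g(q)\big)^{n-3},$$

which is zero for $\Gamma_S$. So every vector with $g(r)>0$ lies in the cone of $u$ and $\mathbf 1_r$. The mixed entries on $\{p,r\}$ then force at least $s$ vectors with $g(p)g(r)>0$. If there are exactly $s$, their powers sum to $A_2$.

On the mixed entries of $\{p,q\}$, the vectors with $g(r)=0$ and $g(p)g(q)>0$ must reproduce $A_1+\beta u^{\otimes n}$ for some real $\beta$. Since $\theta$ is not a node of $A_1$, the Vandermonde fact rules out using fewer than $s$ of them. So there are exactly $s$ vectors of each kind and no others. The first kind gives $A_2$, which forces $\beta=0$, and then the second kind gives $A_1$. This proves the claim.

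By compactness, there is a constant $\gamma>0$ with the following property. If at most $2s$ vectors in $[0,B]^S$ reproduce the mixed entries of $\Gamma_S$ within $\gamma$, then there are exactly $2s$, and they reproduce its diagonal within $1/10$.

Choose an inverse-polynomial $\zeta$ with $k\zeta B^{n-1}+\zeta^n\le\min(\gamma,1/10)$, and suppose $\|K-[G]\|_F<\zeta^n$. Set all weights below $\zeta$ to zero. Every entry of $K$ is still matched within $\min(\gamma,1/10)$.

Any two or three points in the support of a column lie in a common set. Otherwise $[G]$ would have had an entry of at least $\zeta^n$ where $K$ vanishes. So each non-zero column is either supported on one element or belongs to a unique set.

Every set receives at least $2s$ columns. Call it *active* if it receives more. Suppose an element lies in no active set and has no single-element column. Its diagonal entry then falls short by at least $1-3/10$, which is impossible. The active sets and single-element columns therefore cover all $m$ elements. There are at most $m/3$ of them in total, so they are all active sets and form an exact cover. □
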